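\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}

\title[Recovering initial data under an unbounded drift]{Sharp growth conditions for recovering initial data in parabolic equations with unbounded drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how fast the drift of a parabolic equation may grow before the initial datum can no longer be recovered from the final state. Consider the bounded solutions of $|\partial_tu-\Delta u|\le\beta(|x|)|\nabla u|$ in $\R^N$, $N\ge2$, with $\beta\ge1$ non-decreasing. Vanishing of the final state on an open set forces $u=0$ if and only if $\int^\infty \mathrm{d}r/(r\beta(r)^2)=\infty$. In weighted supremum norms, logarithmic stability for H\"older initial data holds if and only if $\beta(r)=O(\sqrt{\log r})$, and a logarithmic convexity estimate holds if and only if $\beta$ is bounded. In particular, a real time-dependent drift of size $(\log|x|)^{1/2+\epsilon}$ can extinguish a Schwartz solution in finite time. The same three conditions are necessary and sufficient for the class of measurable time-independent drifts bounded by $(1+|x|)\beta(|x|)^2$. We apply the results to rough unbounded perturbations of the Ornstein--Uhlenbeck equation.
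\end{abstract}

\maketitle

\section{Introduction}

Let $\theta>0$ and let $F\colon[0,\theta]\times\R^N\to\R^N$ be measurable and locally bounded. We study the bounded real solutions of
\begin{equation}\label{E}
\begin{cases}
\partial_tu=\Delta u+F(t,x)\cdot\nabla u, & 0<t<\theta,\quad x\in\R^N,\\
u|_{t=0}=u_0 .
\end{cases}
\end{equation}

\textbf{Inverse initial data problem.}
We want to recover $u_0$ from one measurement of $u(\theta)$ on an open set, and we ask which growth of $F$ at infinity permits this. Write $\|u\|_\infty$ for the supremum of $|u|$ on $[0,\theta]\times\R^N$, $[\,\cdot\,]_\alpha$ for the H\"older seminorm on $\R^N$, and $\|f\|_G=\sup_x\e^{-|x|^2}|f(x)|$. We consider three properties of a class $\cF$ of drifts. Each is required for all $F\in\cF$ and all bounded solutions, with constants independent of $F$ and $u$.
\begin{itemize}
\item[(LC)] \emph{Logarithmic convexity.} For each $t\in(0,\theta)$ there are $C>0$ and $w\in(0,1)$ such that
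\[
\|u(t)\|_G\le C\|u\|_\infty^{1-w}\|u(\theta)\|_G^{w}.
\]
\item[(LS)] \emph{Logarithmic stability.} For each nonempty bounded open set $\omega$ and each $\alpha\in(0,1]$ there are $C,s>0$ such that $\|u\|_\infty+[u_0]_\alpha\le M$ implies
\[
\sup_{x\in\R^N}\frac{|u_0(x)|}{1+|x|}\le CM\left[\log\left(\e+\frac{M}{\|u(\theta)\|_{L^2(\omega)}}\right)\right]^{-s}.
\]
\item[(U)] \emph{Uniqueness.} If $u(\theta)$ vanishes on a nonempty open set, then $u=0$.
\end{itemize}

For bounded drifts, questions of this kind are classical. Backward uniqueness and logarithmic convexity go back to Lions and Malgrange \cite{LM} and to Agmon and Nirenberg \cite{AN}. Solutions without decay at infinity are treated in \cite{ESS,WZ}, and unique continuation at a fixed time in \cite{EF,EFV}. Klibanov \cite{Kl}, and Klibanov and Tikhonravov \cite{KT}, obtained logarithmic stability from lateral data for parabolic inequalities with bounded coefficients. More recently, Rowan \cite{Ro} showed that a bounded drift on the torus can produce double exponential decay. Kukavica and Xu \cite{KX} proved double exponential lower bounds in $\R^N$, and transferred his example to $\R^N$, $N\ge3$, with an additional small potential.

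Ait Ben Hassi, Chorfi and Maniar \cite{ACM} pointed out that the estimates of \cite{Kl,KT} leave out unbounded gradient coefficients, and they initiated the study of stability in that case. They combined final state observability \cite{BP} with the logarithmic convexity of analytic semigroups \cite{KP,Mi75} to treat the Ornstein--Uhlenbeck drift $F=Bx$. Their result was extended in \cite{CM1,CM2} to the Lebesgue measure, to thick observation sets and to fractional diffusion; see also the survey \cite{Ch}. In all these applications the drift is linear, and the solution is observed during a time interval on a set which is spread over the whole space.

Here we treat general drifts. Let $\beta\colon[0,\infty)\to[1,\infty)$ be non-decreasing. Solving \eqref{E} for some $F$ with $|F(t,x)|\le\beta(|x|)$ amounts to satisfying
\begin{equation}\label{ineq}
|\partial_tu-\Delta u|\le\beta(|x|)\,|\nabla u| .
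\end{equation}
For this class and $N\ge2$, we prove in Theorem \ref{main} that
\begin{gather*}
\mathrm{(LC)}\iff\beta\text{ is bounded},\qquad
\mathrm{(LS)}\iff\beta(r)=O\big(\sqrt{\log r}\,\big),\\
\mathrm{(U)}\iff\int_1^\infty\frac{\mathrm{d}r}{r\beta(r)^2}=\infty .
\end{gather*}
Uniqueness can therefore fail for drifts which grow far more slowly than $Bx$, and for which the direct problem is well posed. The theorem also explains why the Ornstein--Uhlenbeck equation behaves well. The three equivalences remain true if a time-independent Lipschitz field is allowed in addition to the drift. They also hold, in every dimension, for the class of measurable time-independent drifts with $|F(x)|\le(1+|x|)\beta(|x|)^2$. We assume no invariant measure, no analyticity of the evolution and no observability inequality.

For the sufficiency we use two local estimates. The first comes from a Carleman weight of the kind found in \cite{EF,ESS,WZ}, and it is a relative of the two-sphere one-cylinder inequality of \cite{EFV}. The second applies the convexity theorem used in \cite{ACM} to a truncated operator. For bounded $F$, it is known that one can iterate such estimates on time steps of length $\|F\|_\infty^{-2}$; see \cite{KX}. We let the radius change geometrically at each step, and the three conditions come from summing the lengths of the steps.

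The main point is the necessity for \eqref{ineq}. Passing a solution through modes of increasing frequency is an idea of Pli\'s \cite{Pl}, developed in \cite{Mi74,Me,DP,Ro}. In those constructions the coefficients act wherever the solution lives. In our case the frequency must become infinite in finite time although the drift stays bounded on every ball. We achieve this with envelopes which are strongly log-convex on larger and larger balls, where the heat flow itself replaces each mode by the next one. An explicit nonlinear correction then turns the error into a real drift, with no potential.

Section \ref{sec2} fixes the setting. Section \ref{sec3} contains the local estimates, the main theorem and the proof of sufficiency. Necessity is proved in Section \ref{sec4}, and Section \ref{sec5} deals with the Ornstein--Uhlenbeck equation.

\section{Preliminaries}\label{sec2}

We write $B(x,r)$ for open balls and $B_r=B(0,r)$. The positive constants $C,c$ may change from line to line.

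\noindent\textbf{Solutions:} a solution of \eqref{E} is a bounded continuous real function on $[0,\theta]\times\R^N$ which belongs to $W^{1,2}_p((\tau,\theta)\times B_r)$ for all $\tau\in(0,\theta)$, $r>0$, $p<\infty$, and satisfies the equation almost everywhere. Solutions in a cylinder are defined similarly. The comparison principle holds on bounded cylinders. If $|F|\le R$ on $Q=(t-R^{-2},t)\times B(x,R^{-1})$, the standard interior estimates \cite[Chap.~VII]{Li} and a scaling give
\begin{equation}\label{loc}
|u(t,x)|\le C_NR^{\frac{N+2}{2}}\|u\|_{L^2(Q)},\qquad|\nabla u(t,x)|\le C_NR\,\|u\|_{L^\infty(Q)} .
\end{equation}

\noindent\textbf{Analytic semigroups:} we need the following case of the theorem of Krein--Prozorovskaya and Miller \cite{KP,Mi75}; see also \cite[Section 3]{ACM}.

\begin{theorem}\label{miller}
There is an absolute constant $w_0\in(0,1)$ with the following property. If an analytic semigroup on a Hilbert space satisfies $\|\e^{zA}\|\le\e^{\kappa\re z}$ for $|\arg z|\le\pi/4$, where $\kappa\ge0$, and if $\|f\|\le1$ and $\|\e^{\frac32A}f\|\le\delta\le1$, then
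\[
\|\e^{tA}f\|\le\e^{\kappa t}\delta^{w_0},\qquad \tfrac14\le t\le\tfrac12 .
\]
\end{theorem}

We fix an integer $q\ge20$ such that $K:=2^q$ satisfies $Kw_0\ge100$.

\begin{definition}
Let $\beta\colon[0,\infty)\to[1,\infty)$ be non-decreasing.
\begin{itemize}
\item $\cF_0(\beta)$ is the class of measurable drifts with $|F(t,x)|\le\beta(|x|)$.
\item $\cF_1(\beta)$ is the class of sums $F=a+b$, where $b\in\cF_0(\beta)$ and $a$ is locally Lipschitz in $(t,x)$ with
\[
|\nabla a|\le\beta(|x|)^2,\quad|a|\le(1+|x|)\beta(|x|)^2,\quad|\partial_ta|\le(1+|x|)\beta(|x|)^4 .
\]
\item $\cF_2(\beta)$ is the class of measurable time-independent drifts with $|F(x)|\le(1+|x|)\beta(|x|)^2$.
\end{itemize}
\end{definition}

\section{Logarithmic convexity}\label{sec3}

In Lemmas \ref{L1} and \ref{L2}, $u$ is a solution in $(-2,0]\times B_{KR}$ with $|u|\le1$, and $R\ge R_0$ for a sufficiently large $R_0=R_0(N)$.

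\subsection{Time-dependent drift case}

\begin{lemma}\label{L1}
There is $\epsilon=\epsilon(N)\in(0,\frac12)$ with the following property. Suppose that $F=a+b$ with $a$ Lipschitz and
\[
|b|\le\epsilon,\qquad|\nabla a|\le\epsilon,\qquad|a|+|\partial_ta|\le\epsilon R .
\]
If $|u(0)|\le\e^{-KR^2}$ on $B_R$, then $|u(-1)|\le\e^{-R^2}$ on $B_{2R}$.
\end{lemma}

\begin{proof}
Put $\tau_0=10^{-6}$ and use the time variable $\tau=\tau_0-t$. The equation becomes $\mathcal Pu=-b\cdot\nabla u$, where $\mathcal P=\partial_\tau+\Delta+a\cdot\nabla$. Take a cut-off $\chi$ equal to $1$ on $\{\tau\le\frac32,\ |x|\le40R\}$ and supported in $\{\tau<\frac74,\ |x|<50R\}$. Set
\[
v=\chi u,\qquad\varphi=\frac{100R^2}{\sqrt\tau}-\frac{|x|^2}{8\tau},\qquad f=\e^\varphi v .
\]
Then $\e^\varphi\mathcal Pv=\mathcal Sf+\mathcal Tf$, where
\begin{gather*}
\mathcal S=\Delta+V,\qquad\mathcal T=\partial_\tau+X\cdot\nabla+\frac N{4\tau},\\
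V=\frac{50R^2}{\tau^{3/2}}-\frac{|x|^2}{16\tau^2}+\frac{a\cdot x}{4\tau},\qquad X=\frac x{2\tau}+a .
\end{gather*}
We use the norm and scalar product of $L^2(\R^N)$ and put $\mathcal J(\tau)=\int(Vf^2-|\nabla f|^2)\dd x$. Integration by parts gives
\begin{align*}
2\langle\mathcal Sf,\mathcal Tf\rangle={}&\mathcal J'-\frac1\tau\|\nabla f\|^2-\int(\partial_\tau V+X\cdot\nabla V+V\dv a)f^2\dd x\\
&+\int\big(|\nabla f|^2\dv a-2(\nabla a)\nabla f\cdot\nabla f\big)\dd x .
\end{align*}
For $a=0$ we have $\tau(\partial_\tau V+X\cdot\nabla V)+V=-25R^2\tau^{-3/2}$. On the support of $f$, the terms containing $a$ change this expression by at most $C\epsilon R^2$, and $|V|\le CR^2$. Therefore
\[
2\tau\langle\mathcal Sf,\mathcal Tf\rangle\ge(\tau\mathcal J)'+25R^2\tau^{-3/2}\|f\|^2-C\epsilon\big(R^2\|f\|^2+\|\nabla f\|^2\big).
\]
Moreover, $\mathcal J(\tau_0)\le CR^2\|f(\tau_0)\|^2$ and $\|\nabla f\|^2\le\|\mathcal Sf\|^2+CR^2\|f\|^2$. For small $\epsilon$ we obtain
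\begin{equation}\label{carl}
\int_{\tau_0}^2\big(R^2\|f\|^2+\|\nabla f\|^2\big)\dd\tau\le C\int_{\tau_0}^2\|\e^\varphi\mathcal Pv\|^2\dd\tau+CR^2\|f(\tau_0)\|^2 .
\end{equation}

Now $\mathcal Pv=-b\cdot\nabla v+g$, where $|g|\le CR$ by \eqref{loc}, and $g$ is supported where $\tau\ge\frac32$ or $|x|\ge40R$. On that set $\varphi\le82R^2$. Since $\e^\varphi|b\cdot\nabla v|\le\epsilon(|\nabla f|+CR|f|)$, the term containing $b$ is absorbed in \eqref{carl} for small $\epsilon$. Next,
\[
\varphi(\tau_0,x)=10^5\big(R^2-\tfrac54|x|^2\big),
\]
so the hypothesis gives $|f(\tau_0)|\le1$ everywhere. Finally, $\varphi\ge94R^2$ on $\{1\le\tau\le1.1,\ |x|\le3R\}$. Thus the $L^2$ norm of $u$ on this set is at most $CR^{N/2}\e^{-12R^2}$, and \eqref{loc} completes the proof.
\end{proof}

\subsection{Time-independent drift case}

\begin{lemma}\label{L2}
Suppose that $F=F(x)$ and $|F|\le R$. If $|u(0)|\le\e^{-KR^2}$ on $B_{KR}$, then $|u(-1)|\le\e^{-R^2}$ on $B_R$.
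\end{lemma}

\begin{proof}
Extend $F$ by zero outside $B_{KR}$ and work in the space $L^2(\R^N,\e^{-2R|x|}\mathrm{d}x)$. There $A=\Delta+F\cdot\nabla$ is defined by the form
\[
-\langle Af,g\rangle=\langle\nabla f,\nabla g\rangle-\big\langle(F+2Rx/|x|)\cdot\nabla f,g\big\rangle ,
\]
and it generates an analytic semigroup of angle $\pi/2$. For $|\phi|\le\pi/4$,
\[
\re\big(\e^{\ii\phi}\langle Af,f\rangle\big)\le-\cos\phi\,\|\nabla f\|^2+3R\|\nabla f\|\|f\|\le5R^2\cos\phi\,\|f\|^2 .
\]
Hence Theorem \ref{miller} applies with $\kappa=5R^2$.

Let $\chi(x)$ be a cut-off equal to $1$ on $B_{KR/2}$ and supported in $B_{KR-1}$. For $t\ge-\frac32$, the function $(\partial_t-A)(\chi u)$ vanishes on $B_{KR/2}$ and is bounded by $CR$. Its norm is thus at most $\e^{-KR^2/3}$. By Duhamel's formula, $v(t)=\e^{(t+3/2)A}\big(\chi u(-\frac32)\big)$ satisfies
\[
\|\chi u(t)-v(t)\|\le\e^{-KR^2/4},\qquad-\tfrac32\le t\le0 .
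\]
We have $\|v(-\frac32)\|\le1$ and, by the hypothesis, $\|v(0)\|\le2\e^{-KR^2/4}$. Since $Kw_0\ge100$, Theorem \ref{miller} gives $\|\chi u(t)\|\le3\e^{-22R^2}$ for $-\frac54\le t\le-1$. For these times $\|u(t)\|_{L^2(B_{2R})}\le3\e^{-20R^2}$, and we conclude by \eqref{loc}.
\end{proof}

\subsection{Propagation of smallness}

For a solution of \eqref{E} with $\|u\|_\infty\le1$, put
\[
\cY(t,r)=-\log\sup_{B_r}|u(t)|\in[0,\infty].
\]

\begin{lemma}\label{chain}
There is $\epsilon_1=\epsilon_1(N)\in(0,1)$ with the following property. Let $F\in\cF_1(\beta)\cup\cF_2(\beta)$, let $0\le m<n$ be integers, and let $0<t_m<\dots<t_n\le\theta$. Assume that the steps $d_j=t_j-t_{j-1}$ satisfy
\begin{equation}\label{steps}
d_j\le t_{j-1},\qquad d_j\,\beta(K^j)^2\le\epsilon_1,\qquad d_{j+1}\le2d_j .
\end{equation}
If $\cY(t_n,K^n)\ge K^{2n}/d_n$, then $\cY(t_m,K^m)\ge K^{2m}$.
\end{lemma}

\begin{proof}
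Consider $u(t_j+d_jt,\sqrt{d_j}\,x)$ in $(-2,0]\times B_{KR}$, with $R=K^{j-1}/\sqrt{d_j}\ge\epsilon_1^{-1/2}$. Its drift is $\sqrt{d_j}\,F(t_j+d_jt,\sqrt{d_j}\,x)$. If $F\in\cF_1(\beta)$, the rescaled parts of the drift satisfy
\[
|b|\le\sqrt{\epsilon_1},\qquad|\nabla a|\le\epsilon_1,\qquad|a|+|\partial_ta|\le4K\epsilon_1R .
\]
If $F\in\cF_2(\beta)$, the rescaled drift is bounded by $2K\epsilon_1R$. For small $\epsilon_1$, Lemma \ref{L1} or Lemma \ref{L2} yields
\[
\cY(t_j,K^j)\ge K^{2j-1}/d_j\quad\Longrightarrow\quad\cY(t_{j-1},K^{j-1})\ge K^{2j-2}/d_j .
\]
Since $d_j\le Kd_{j-1}$, these implications can be composed from $j=n$ down to $j=m+1$. It remains to note that $d_{m+1}\le1$.
\end{proof}

The next lemma takes the place of final state observability.

\begin{lemma}\label{spread}
Fix $x_0\in\R^N$ and $\rho\in(0,1]$. There is $C_0=C_0(N,\theta,x_0,\rho)$ with the following property. Let
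\[
r\ge C_0,\qquad Y\ge C_0r^2\big(1+\|F\|^2_{L^\infty((0,\theta)\times B_{C_0r})}\big).
\]
If $|u(\theta)|\le\exp(-C_0r^qY)$ on $B(x_0,\rho)$, then $\cY(t',r)\ge Y$ for some $t'\in[\theta/2,\theta]$ with $\theta-t'\le6r^2/Y$.
\end{lemma}

\begin{proof}
Choose the integer $l$ with $2r\le2^l\rho<4r$, and put
\[
\rho_j=2^{j-1}\rho,\qquad R_j^2=K^{l-j}Y,\qquad d_j=\rho_j^2/R_j^2 .
\]
For large $C_0$ we have $\sum_{j=1}^ld_j\le6r^2/Y\le\theta/2$. For $1\le j\le l$ we also have $R_j\ge R_0$, and $\sqrt{d_j}\,|F|\le\epsilon$ on $B(x_0,K\rho_j)$. After scaling, Lemma \ref{L1} with $a=0$ turns the bound $\e^{-KR_j^2}$ on $B(x_0,\rho_j)$ into the bound $\e^{-R_j^2}=\e^{-KR_{j+1}^2}$ on $B(x_0,\rho_{j+1})$, at a time earlier by $d_j$. The first bound holds at time $\theta$, because $KR_1^2=2^{ql}Y\le C_0r^qY$. After $l$ steps we reach the bound $\e^{-Y}$ on $B(x_0,2r)\supset B_r$.
\end{proof}

We can now state the main result.

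\begin{theorem}\label{main}
Let $\theta>0$ and let $\beta\colon[0,\infty)\to[1,\infty)$ be non-decreasing. Let $\cF$ be $\cF_0(\beta)$ or $\cF_1(\beta)$ with $N\ge2$, or $\cF_2(\beta)$ with $N\ge1$. Then
\begin{enumerate}
\item[(i)] $\cF$ has property \textup{(LC)} if and only if $\beta$ is bounded;
\item[(ii)] $\cF$ has property \textup{(LS)} if and only if $\beta(r)=O(\sqrt{\log r})$ as $r\to\infty$;
\item[(iii)] $\cF$ has property \textup{(U)} if and only if $\displaystyle\int_1^\infty\frac{\mathrm{d}r}{r\beta(r)^2}=\infty$.
\end{enumerate}
The conditions are sufficient for all three classes in every dimension.
\end{theorem}

\begin{remark}\label{maxp}
Under the conditions in (i) or (ii), we have $|F|\le C(1+|x|)\log(\e+|x|)$. Then $\e^{C't}\log(\e+|x|^2)$ is a supersolution for large $C'$, and comparison gives $\|u\|_\infty=\sup|u_0|$. So the a priori bounds in (LC) and (LS) concern only the initial datum. If $\beta(r)^2=\log r\,\log\log r$ for large $r$, then (U) holds and (LS) fails.
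\end{remark}

\begin{proof}[Proof of sufficiency in Theorem \ref{main}]
Let $F\in\cF_1(\beta)\cup\cF_2(\beta)$.

(i) Normalize $\|u\|_\infty=1$. Fix $t\in(0,\theta)$ and an integer $l$ such that
\[
d:=(\theta-t)/l\le\min\{t,\ \epsilon_1/\sup\beta^2\}.
\]
Suppose $\|u(\theta)\|_G\le\e^{-Y}$. It is enough to consider large $Y$. Let $n$ be the largest integer with $2K^{2n}/d\le Y$, and let $m=n-l$. Then $\cY(\theta,K^n)\ge Y-K^{2n}\ge K^{2n}/d$. Lemma \ref{chain} with equal steps gives $\cY(t,K^m)\ge K^{2m}$. Hence
\[
\|u(t)\|_G\le\exp(-K^{2m})\le\e^{-wY},\qquad w=\tfrac12\,dK^{-2l-2}.
\]

(iii) Let $\|u\|_\infty\le1$ and let $u(\theta)$ vanish on a ball. Letting $Y\to\infty$ in Lemma \ref{spread}, we see by continuity that $u(\theta)=0$ on $\R^N$. Fix $t\in[\theta/2,\theta)$ and $m\ge0$. By the integral condition there is $n$ with
\[
\Sigma:=\sum_{j=m+1}^n\beta(K^j)^{-2}\ge\theta/\epsilon_1 .
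\]
The steps $d_j=(\theta-t)\beta(K^j)^{-2}/\Sigma$ lead from $t_m=t$ to $t_n=\theta$ and satisfy \eqref{steps}. Thus $\cY(t,K^m)\ge K^{2m}$ for every $m$, and $u(t)=0$. We repeat the argument with the final times $\theta/2,\theta/4,\dots$

(ii) Normalize $M=1$ and put $\delta=\|u(\theta)\|_{L^2(\omega)}$. In view of (iii), we may assume that $\delta$ is positive and small. There is $C_1\ge1$ with $\beta(K^j)^2\le C_1j$ for $j\ge1$, and $|F|\le C(1+|x|)^2$. Fix $B(x_0,2\rho)\subset\omega$ with $\rho\le1$. By \eqref{loc}, $|\nabla u(\theta)|\le C$ on this ball, so $|u(\theta)|\le C_2\delta^{2/(N+2)}$ on $B(x_0,\rho)$.

Fix an integer $J$ with $\epsilon_1\log(J/3)\ge C_1\theta$. Let $m$ be the largest integer such that $r=K^{Jm}$ satisfies
\[
C_2\delta^{2/(N+2)}\le\exp(-C_0r^{q+7}).
\]
Then $m$ is large, and
\begin{equation}\label{mdelta}
\log(\e+1/\delta)\le CK^{(q+7)Jm}.
\end{equation}
Lemma \ref{spread} with $Y=r^7$ gives $t'\in[\theta/2,\theta]$ with $\cY(t',r)\ge r^7$. Define
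\[
t_j=\frac{2^{j-2m}\sigma}{2m+1}\quad(m\le j\le2m),\qquad t_j=t_{j-1}+\frac\sigma j\quad(2m<j\le Jm),
\]
where $\sigma$ is chosen so that $t_{Jm}=t'$. As $\log(J/3)\le t'/\sigma\le1+\log J$, we have $c\le\sigma\le\epsilon_1/C_1$. All steps satisfy $d_j\le\sigma/j$, and \eqref{steps} holds. Also $K^{2Jm}/d_{Jm}=Jmr^2/\sigma\le r^7$. By Lemma \ref{chain},
\begin{equation}\label{early}
|u(t_m)|\le\exp(-K^{2m})\ \text{ on }B_{K^m},\qquad t_m\le2^{-m}.
\end{equation}

Let $|x|\le2^{m/8}$ and $d=2^{-m/4}$, and let $\Lambda\le C2^{m/4}$ bound $|F|$ on $B(x,1)$. The function
\[
(t,y)\mapsto d^\alpha+2d^{-2}\big(|y-x|^2+2(N+\Lambda)t\big)
\]
is a supersolution in $(0,\theta)\times B(x,1)$, and it dominates $|u-u_0(x)|$ on the parabolic boundary. Hence $|u(t_m,x)-u_0(x)|\le C2^{-\alpha m/4}$. Using \eqref{early} for $|x|\le2^{m/8}$ and $|u_0|\le1$ elsewhere, we find
\[
\sup_x\frac{|u_0(x)|}{1+|x|}\le C2^{-\alpha m/8}.
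\]
Together with \eqref{mdelta}, this is (LS).
\end{proof}

\section{Optimality of the growth conditions}\label{sec4}

\subsection{Time-dependent drift case}

We first work in $\R^2$ and write $L=\partial_t-\Delta$. Given a smooth function $k(t)\ge1$ and a positive function $g(t,x)$, the notation $f=\cO(g)$ means that
\[
|\partial_t^j\partial_x^\gamma f|\le C_{j,\gamma}\,k^{2j+|\gamma|}g\qquad\text{for all }j,\gamma .
\]
No regularity of $g$ is required. A solution of \eqref{ineq} must satisfy $Lu=0$ at its critical points, and the following correction enforces this.

\begin{lemma}\label{corr}
Let $k=\cO(k)$, let $v$ be smooth and real, and let $E,\nu$ be positive functions such that
\begin{equation}\label{hyp}
v=\cO(E),\qquad Lv=\cO(\nu kE),\qquad\mathcal D:=|D^2v|^2+k^2|\nabla v|^2\ge ck^4E^2,
\end{equation}
where $|D^2v|$ is the Hilbert--Schmidt norm. If $\sup\nu/k$ is small enough in terms of the constants in these assumptions, then there are a smooth real function $u$ and a smooth real field $b$ such that
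\[
Lu=b\cdot\nabla u,\qquad|b|\le C\nu,\qquad u-v=\cO(\nu k^{-1}E).
\]
\end{lemma}

\begin{proof}
Put
\[
p=\nabla v,\qquad z=\frac{Lv}{2\mathcal D},\qquad u=v+z|p|^2 .
\]
The product and quotient rules give $z=\cO(\nu k^{-3}E^{-1})$, and the bound on $u-v$ follows. We have $L|p|^2=2p\cdot\nabla Lv-2|D^2v|^2$ and $Lv-2z|D^2v|^2=2k^2z|p|^2$. Consequently $Lu=Z\cdot p$, where
\[
Z=(2k^2z+Lz)\,p+2z\nabla Lv-4(D^2v)\nabla z,\qquad|Z|\le C(\nu+\nu^2/k).
\]
On the other hand, $\nabla u=\mathsf Mp$ with $\mathsf M=I+2zD^2v+(\nabla z)p^{\mathsf T}$, and $|\mathsf M-I|\le C\nu/k\le\frac12$. We take $b=(\mathsf M^{\mathsf T})^{-1}Z$.
\end{proof}

Let $\kappa\ge1$, and let $(\mu_n)_{n\ge1}$ be any sequence with
\[
1\le\mu_n\le\bar\mu_n:=\min\{\beta(n^{1/4}),\,n^{1/24}\}.
\]
Define frequencies, times and amplitudes by $k_1=\kappa$, $t_1=0$, $c_1=1$ and
\[
k_{n+1}=k_n+\mu_n,\qquad h_n=t_{n+1}-t_n=\frac1{k_n\mu_n},\qquad c_{n+1}=c_n\e^{-k_n/\mu_n}.
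\]
Put $T=\lim t_n\in(0,\infty]$. Note that $k_n\ge n$ and $\mu_n\le k_n^{1/24}$.

\begin{proposition}\label{cascade}
There are absolute constants $\kappa_0$, $C_*\ge1$ and $C_{j,\gamma}$ such that, for $\kappa\ge\kappa_0$, the equation $Lu=b\cdot\nabla u$ holds on $[0,T)\times\R^2$ for some smooth real $u$ and $b$ satisfying
\begin{gather}
|b(t,x)|\le C_*\min\{\beta(|x|),1+|x|\},\qquad u(t_n,0)\ge\tfrac12c_n\e^{-4n},\label{c1}\\
|\partial_t^j\partial_x^\gamma u|\le C_{j,\gamma}\,k_n^{2j+|\gamma|}c_n\e^{-|x|}\qquad\text{on }[t_n,t_{n+1}]\times\R^2 .\label{c2}
\end{gather}
\end{proposition}

\begin{proof}
All constants in this proof are absolute. We take $\kappa_0$ so large that $k_{n+1}\le1.1\,k_n$.

\emph{Step 1: the envelopes.} Fix $\zeta\in C_c^\infty(B_2;[0,1])$ equal to $1$ on $B_1$. With $A=n^{1/4}$, set
\begin{gather*}
P_n(x)=\big[A(A^2+|x|^2)^{3/4}-4A^4\big]\,\zeta(x/A^2)-\sqrt{1+|x|^2},\\
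H_n(x)=A(A^2+|x|^2)^{-1/4}.
\end{gather*}
Since $5^{3/4}<4$, we have $P_n\le-|x|$. Also $P_n(0)\ge-4n$ and $H_n\le H_{n+1}\le2^{1/4}H_n$. We claim that
\begin{gather}
|\nabla P_n|+|D^2P_n|\le C\sqrt n,\quad|D^jP_n|\le C_j\ \ (j\ge3),\quad|P_{n+1}-P_n|\le C,\label{P1}\\
\tfrac34H_n-C\le\partial_i^2P_n\le\tfrac32H_n+C\qquad(i=1,2).\label{P2}
\end{gather}
Indeed, the derivatives of order $j\ge1$ of the bracket are bounded by $C_jA(A^2+|x|^2)^{3/4-j/2}$, and its second derivative in $x_i$ equals
\[
\frac32H_n\Big(1-\frac{x_i^2}{2(A^2+|x|^2)}\Big).
\]
For $|x|\ge A^2$ we have $H_n\le1$, and the derivatives of order $j$ of the first term of $P_n$ are at most $C_jA^{4-2j}$. Finally, the derivative of $P_n$ with respect to $A$ is bounded by $CA^3$ on $\R^2$, and $A^4=n$. This proves the claim.

\emph{Step 2: the modes.} Let $i(n)=1$ for odd $n$ and $i(n)=2$ for even $n$. Writing $\partial=\partial_{i(n)}$ and $y=2k_n(t-t_n)$, define
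\begin{gather*}
\Psi_n=P_n+\ii y\,\partial P_n-\tfrac12y^2\partial^2P_n,\\
W_n=c_n\exp\big(\ii k_nx_{i(n)}-k_n^2(t-t_n)+\Psi_n\big).
\end{gather*}
Thus $\Psi_n$ is the second order Taylor polynomial of $P_n$ in the imaginary $x_{i(n)}$ direction. A direct computation gives
\begin{equation}\label{LW}
LW_n=\big(\ii k_ny^2\partial^3P_n-\Delta\Psi_n-\nabla\Psi_n\cdot\nabla\Psi_n\big)W_n .
\end{equation}
We use $W_n$ only on the intervals adjacent to $t_n$, where $|y|\le3$.

Choose $\chi\in C^\infty(\R;[0,1])$ equal to $1$ on $(-\infty,\frac34]$ and to $0$ on $[\frac78,\infty)$. For $t=t_n+sh_n$, $0\le s<1$, put
\begin{gather*}
v=\chi(s)\re W_n+\chi(1-s)\re W_{n+1},\qquad E=|W_n|+|W_{n+1}|,\\
k=\chi(s)k_n+(1-\chi(s))k_{n+1}.
\end{gather*}
Near $t_n$ we have $v=\re W_n$ and $k=k_n$, so $v$ and $k$ are smooth. As $h_n^{-1}\le k^2$, the cut-offs are $\cO(1)$ and $k=\cO(k)$. By \eqref{P1} and $n\le k_n$, both $\nabla\Psi_n$ and $D^2\Psi_n$ are $\cO(k^{1/2})$, and $\partial_t\Psi_n=\cO(k^{3/2})$. With \eqref{LW}, this gives
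\begin{equation}\label{W}
W_n=\cO(|W_n|),\qquad LW_n=\cO(k|W_n|),\qquad v=\cO(E).
\end{equation}

\emph{Step 3: each mode is cut off where the other one dominates.} We have $c_{n+1}=c_n\e^{-k_n^2h_n}$ and $0\le(k_{n+1}^2-k_n^2)h_n\le3$. By \eqref{P2}, it follows that
\begin{equation}\label{Eup}
E\le Cc_n\e^{-|x|}\qquad\text{for }t_n\le t<t_{n+1}.
\end{equation}
Using the last bound in \eqref{P1}, we also see that $\log|W_n/W_{n+1}|$ differs by a bounded quantity from
\[
\frac2{\mu_n^2}\Big[-s^2\,\partial^2_{i(n)}P_n+(1-s)^2\,\frac{k_{n+1}^2}{k_n^2}\,\partial^2_{i(n+1)}P_{n+1}\Big].
\]
Now $H_n\le(k_{n+1}/k_n)^2H_{n+1}\le\frac32H_n$. By \eqref{P2}, the bracket is at most $C-\frac{18}{64}H_n$ for $s\ge\frac34$, and at least $\frac{21}{64}H_n-C$ for $s\le\frac14$. Hence
\begin{equation}\label{dom}
\begin{aligned}
|W_n|&\le C\e^{-H_n/(2\mu_n^2)}|W_{n+1}|&&\text{for }s\ge\tfrac34,\\
|W_{n+1}|&\le C\e^{-H_n/(2\mu_n^2)}|W_n|&&\text{for }s\le\tfrac14 .
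\end{aligned}
\end{equation}
The cut-offs contribute $k_n\mu_n\re\big(\chi'(s)W_n-\chi'(1-s)W_{n+1}\big)$ to $Lv$. So \eqref{W} and \eqref{dom} give
\[
Lv=\cO(\nu kE),\qquad\nu=1+\mu_n\e^{-H_n/(2\mu_n^2)} .
\]
If $|x|\le n^{1/4}$, then $H_n\ge\frac12n^{1/8}\ge\frac12\mu_n^3$, and so $\nu\le3$. If $|x|\ge n^{1/4}$, then $\nu\le2\mu_n\le2\min\{\beta(|x|),|x|\}$. In both cases
\begin{equation}\label{nu}
\nu\le3\min\{\beta(|x|),1+|x|\},\qquad\nu/k\le2\kappa^{-1/2}.
\end{equation}

\emph{Step 4: the correction.} The two active modes oscillate in different variables. For $i=i(n)$ we therefore have
\begin{gather*}
|\partial_iv+k_n\chi(s)\im W_n|\le Ck^{1/2}E,\\
|\partial_i^2v+k_n^2\chi(s)\re W_n|\le Ck^{3/2}E .
\end{gather*}
The corresponding bounds hold for $i(n+1)$ and $\chi(1-s)W_{n+1}$. By \eqref{dom}, $\chi(s)|W_n|+\chi(1-s)|W_{n+1}|\ge cE$. Thus $\mathcal D\ge ck^4E^2$ for large $\kappa_0$, and Lemma \ref{corr} applies. The bound on $b$ follows from \eqref{nu}, and \eqref{c2} follows from \eqref{Eup}. At the point $(t_n,0)$ we have $v=|W_n|=c_n\e^{P_n(0)}$ and $E\le Cv$, so $u\ge v/2$ there. This proves \eqref{c1}.
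\end{proof}

We make two observations about this solution. First,
\begin{equation}\label{cn}
c_{n+1}\le\exp(-\sqrt{k_n}).
\end{equation}
If $T<\infty$, we extend $u$ and $b$ by zero for $t\ge T$. By \eqref{c2} and \eqref{cn}, $u$ is then smooth in time with values in the Schwartz space. In all cases $\sup|u(t)|\le Cc_n$ for $t\ge t_n$.

Second, let $N\ge2$, $\eta=1/C_*$ and $x=(x',x'')\in\R^2\times\R^{N-2}$. The function
\begin{equation}\label{lift}
u(\eta^2t,\eta x')\,(1+t)^{1-N/2}\,\e^{-|x''|^2/(4+4t)}
\end{equation}
solves \eqref{E} with $F=(\eta b(\eta^2t,\eta x'),0)\in\cF_0(\beta)$. Since $\theta$ is arbitrary, we may argue below with the solution of Proposition \ref{cascade} and pass to \eqref{lift} at the end.

\begin{theorem}\label{ext}
Let $N\ge2$ and $\theta>0$, and let $\beta\ge1$ be non-decreasing with $\int_1^\infty\mathrm{d}r/(r\beta(r)^2)<\infty$. There are $T\in(0,\theta)$ and a real drift with
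\[
|F(t,x)|\le\min\{\beta(|x|),1+|x|\},
\]
smooth for $t<T$ and zero for $t\ge T$, such that \eqref{E} has a solution $u\in C^\infty([0,\theta];\mathscr S(\R^N))$ with $u_0\ne0$ and $u(t)=0$ for $t\ge T$.
\end{theorem}

\begin{proof}
Take $\mu_n=\bar\mu_n$. This sequence is non-decreasing, so $k_n\ge\frac n3\bar\mu_{\lceil n/2\rceil}$. Hence
\begin{equation}\label{hn}
h_n\le\min\Big\{\frac1{\kappa\bar\mu_n},\ \frac3{n\,\bar\mu_{\lceil n/2\rceil}^2}\Big\}.
\end{equation}
The assumption implies $\sum_n1/(n\bar\mu_n^2)<\infty$. By dominated convergence, $T=\sum_nh_n\to0$ as $\kappa\to\infty$. Finally, $u_0\ne0$ by \eqref{c1}.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{main} for $\cF_0(\beta)$ and $\cF_1(\beta)$]
As $\cF_0(\beta)\subset\cF_1(\beta)$, we only consider $\cF_0(\beta)$. Part (iii) follows from Theorem \ref{ext}.

(ii) If $\beta(r)$ is not $O(\sqrt{\log r})$, there is a sequence of integers $\kappa\to\infty$ along which $\bar\mu_\kappa^2/\log\kappa\to\infty$. Take $\mu_n=\bar\mu_n$ and fix an integer $l\ge2$. By \eqref{hn},
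\[
t_{\kappa^l+1}\le\frac1\kappa\sum_{n\le2\kappa}\frac1{\bar\mu_n}+\frac{3l\log\kappa}{\bar\mu_\kappa^2}\longrightarrow0 .
\]
By \eqref{cn}, we get $\sup|u(\theta)|\le C\exp(-\kappa^{l/2})$ for large $\kappa$. On the other hand, $u_0(0)\ge c$ and $\|u\|_\infty+[u_0]_\alpha\le C\kappa$. So (LS) would give $c\le C\kappa^{1-ls/2}$, which is false if $ls>2$.

(i) Let $\beta$ be unbounded, and fix $t_*\in(0,\theta)$ and $\mu\ge1$. For a large integer $n_0$, define $\kappa$ by
\[
\sum_{j=0}^{n_0-2}\frac1{\kappa+j}=t_* .
\]
Then $\kappa\to\infty$ as $n_0\to\infty$, and $n_0\le\e^{t_*}\kappa$. Take $\mu_n=1$ for $n<n_0$ and $\mu_n=\mu$ for $n\ge n_0$. This is allowed for large $n_0$, since $\bar\mu_n\to\infty$. We have $t_{n_0}=t_*$, and \eqref{c1} gives $u(t_*,0)\ge\e^{-C\kappa^2}$.

Let $l=\lfloor(\theta-t_*)\mu\kappa\rfloor$. Then $t_{n_0+l}\le\theta$, and $k_{n_0+j}/\mu\ge j$ for all $j\ge0$. Hence
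\[
\sup|u(\theta)|\le Cc_{n_0+l}\le C\e^{-l(l-1)/2}\le C\e^{-c\mu^2\kappa^2}.
\]
Here $C$ and $c$ do not depend on $\mu$, and $\|u\|_\infty\le C$. Letting $n_0\to\infty$, we see that (LC) at time $t_*$ forces $cw\mu^2\le C$. This is false for large $\mu$.
\end{proof}

\begin{remark}
With $\mu_n=1$ for all $n$, we obtain a bounded real drift and a nonzero solution with $\|u(t)\|_{L^2(\R^N)}\le C\exp(-c\e^{ct})$ for all $t\ge0$, in every dimension $N\ge2$. So the potential in \cite[Theorem 4.1]{KX} can be dispensed with.
\end{remark}

\subsection{Time-independent drift case}

We may take $N=1$, since functions of $x_1$ give examples in every dimension. One drift serves for all three statements:
\[
F(x)=\operatorname{sgn}(x)\,\varrho(|x|),\qquad\varrho(r)=(1+r)\beta(r)^2 .
\]
We adapt Tychonoff's series \cite{Ty}. The solution of $U''+\varrho U'=\lambda U$ with $U(0)=1$ and $U'(0)=0$ is $U(\lambda,r)=\sum_{j\ge0}\lambda^jU_j(r)$, where $U_0=1$ and
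\[
U_{j+1}(r)=\int_0^r\!\!\int_0^x\e^{-\int_y^x\varrho}\,U_j(y)\dd y\dd x,\qquad0\le U_j(r)\le\frac{r^{2j}}{(2j)!}.
\]
It is entire in $\lambda$, of order at most $\frac12$. Its zeros $-\lambda_j(r)$ are simple. The numbers $\lambda_j(r)$ are the eigenvalues of the Sturm--Liouville operator $-\partial^2-\varrho\partial$ on $(0,r)$, with a Neumann condition at $0$ and a Dirichlet condition at $r$. They are positive and non-increasing in $r$. Hadamard's theorem and the monotonicity of $\varrho$ give
\begin{equation}\label{had}
U(\lambda,r)=\prod_{j\ge1}\Big(1+\frac\lambda{\lambda_j(r)}\Big),\qquad\sum_{j\ge1}\frac1{\lambda_j(r)}=U_1(r)\le\int_0^r\frac{\mathrm{d}y}{\varrho(y)} .
\end{equation}
Put $S(\tau)=\sup_{r>0}|U(\ii\tau,r)|$ for $\tau\in\R$.

\begin{lemma}\label{Sb}
For $\rho\ge1$ and $\ell=\beta(\rho)^2$, we have $S(\tau)\le\exp(13\ell\rho^2+3|\tau|/\ell)$.
\end{lemma}

\begin{proof}
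Let $f\in H^1(0,r)$ be real with $f(r)=0$, and put $\phi=\e^{\frac12\int_0^x\varrho}f$. Since $\varrho$ is positive and non-decreasing, $\int_0^r\varrho\,(\phi^2)'\le0$. Therefore
\[
\int_0^r(f')^2\e^{\int_0^x\varrho}\dd x=\int_0^r\big(\phi'-\tfrac12\varrho\phi\big)^2\dd x\ge\int_0^r\big((\phi')^2+\tfrac14\varrho^2\phi^2\big)\dd x .
\]
Thus the number $n(\lambda)$ of eigenvalues not exceeding $\lambda$ vanishes for $\lambda<\frac14$. We have $\varrho^2/4>\lambda$ beyond the point $\rho+2\sqrt\lambda/\ell$. Neumann bracketing at this point gives, for $\lambda\ge\frac14$,
\[
n(\lambda)\le1+\frac{\sqrt\lambda}{\pi}\Big(\rho+\frac{2\sqrt\lambda}{\ell}\Big)\le3\rho\sqrt\lambda+\frac\lambda\ell .
\]
By \eqref{had},
\[
\log|U(\ii\tau,r)|=\int_0^\infty\frac{\tau^2n(\lambda)}{\lambda(\lambda^2+\tau^2)}\dd\lambda\le7\rho\sqrt{|\tau|}+\frac{2|\tau|}\ell\le13\ell\rho^2+\frac{3|\tau|}\ell .\qedhere
\]
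\end{proof}

Let $g$ be a real Schwartz function with $M_g:=\int(1+|\tau|)|\hat g(\tau)|S(\tau)\dd\tau<\infty$, and set
\[
u_g(t,x)=\frac1{2\pi}\int_\R\e^{\ii t\tau}\hat g(\tau)\,U(\ii\tau,|x|)\dd\tau .
\]
Since $\varrho\ge1$, the differential equation gives $|\partial_rU(\ii\tau,r)|\le|\tau|S(\tau)$. Hence $u_g$ is a solution for all real times, $u_g(t,0)=g(t)$, and $u_g$, $\partial_tu_g$, $\partial_xu_g$ are bounded by $M_g$. If moreover $g$ is entire and $\hat g$ decays exponentially, then $u_g=\sum_jg^{(j)}(t)U_j(|x|)$. In that case Cauchy's estimates yield
\begin{equation}\label{cauchy}
|u_g(t,x)|\le\sum_{j\ge0}|g^{(j)}(t)|U_j(|x|)\le\e^{x^2/d}\max_{|z-t|=d}|g(z)|,\qquad d>0 .
\end{equation}

\begin{proof}[Proof of necessity in Theorem \ref{main} for $\cF_2(\beta)$]
(i) Let $\beta$ be unbounded. Fix $t_*\in(0,\theta)$ and take $g(t)=\e^{-Y(t-t_*)^2}$. Then $u_g(t_*,0)=1$, and Lemma \ref{Sb} gives $\|u_g\|_\infty\le2\exp(13\ell\rho^2+9Y/\ell^2)$. As $\ell$ can be arbitrarily large, $\|u_g\|_\infty=\e^{o(Y)}$ when $Y\to\infty$. With $d=(\theta-t_*)/4$, \eqref{cauchy} gives $|u_g(\theta,x)|\le\exp(x^2/d-8d^2Y)$. We use this for $x^2\le d^3Y$ and the global bound elsewhere, and obtain $\|u_g(\theta)\|_G\le\e^{-cY}$ for large $Y$. So (LC) fails.

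(ii) Let $\rho\to\infty$ along a sequence for which $\ell=\beta(\rho)^2$ satisfies $\ell/\log\rho\to\infty$. Take $g(t)=\exp(-\cosh(\ell t/4))$. Shifting the contour to $|\im t|=4/\ell$ gives $|\hat g(\tau)|\le C\e^{-4|\tau|/\ell}$. By Lemma \ref{Sb}, and by \eqref{cauchy} with $d=4/\ell$, we have for large $\rho$
\begin{equation}\label{ug}
M_g\le\e^{14\ell\rho^2},\qquad|u_g(t,x)|\le\exp\big(\tfrac14\ell x^2-\tfrac1{11}\e^{\ell|t|/4}\big).
\end{equation}
Put $\lambda=30\ell\rho^2/\theta$ and $I=\int_\R\e^{\lambda t}g(t)\dd t\ge c/\ell$. Integrating the series for $u_g$ term by term, we find
\begin{align*}
u(t,x)&:=\frac1I\int_{-\infty}^{\theta/2}\e^{-\lambda\sigma}u_g(t-\sigma,x)\dd\sigma\\
&\phantom{:}=\e^{-\lambda t}U(-\lambda,|x|)-\frac1I\int_{\theta/2}^\infty\e^{-\lambda\sigma}u_g(t-\sigma,x)\dd\sigma .
\end{align*}
The last term and its $x$-derivative tend to zero uniformly, by \eqref{ug}. For $U=U(-\lambda,\cdot)$ the energy $(U')^2+\lambda U^2$ is non-increasing, so $|U|\le1$ and $|U'|\le\sqrt\lambda$. Thus $u$ is a solution with $u_0(0)\to1$ and $\|u\|_\infty+[u_0]_\alpha\le C\sqrt\lambda$.

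Since $\log\lambda=o(\ell)$, the definition of $u$ and \eqref{ug} give $|u(\theta)|\le\exp(-\e^{\ell\theta/9})$ on any fixed bounded set, for large $\rho$. So (LS) would imply $1\le C\sqrt\lambda\,\e^{-s\ell\theta/9}$, and the right-hand side tends to zero.

(iii) If the integral is finite, then $a_j=\sup_r1/\lambda_j(r)$ is summable, by \eqref{had} and monotone convergence. Choose $J$ with $\sum_{j>J}a_j<\theta/4$. Let $g_0$ be smooth, positive on $(-\theta/2,\theta/2)$ and zero elsewhere. As in \cite[\S1.3]{Ho}, convolve $g_0$ with the uniform probability densities on all the intervals $[-2a_j,2a_j]$, $j>J$. The resulting function $g$ is supported in $(-\theta,\theta)$, satisfies $g(0)>0$, and
\[
\hat g(\tau)=\hat g_0(\tau)\prod_{j>J}\frac{\sin(2a_j\tau)}{2a_j\tau}.
\]
The elementary inequality $(\sin y/y)^2(1+y^2/4)\le1$ and \eqref{had} give
\[
|\hat g(\tau)|S(\tau)\le|\hat g_0(\tau)|\prod_{j\le J}(1+a_j|\tau|).
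\]
Hence $M_g<\infty$. For each $x$, the entire function $\hat g(\tau)U(\ii\tau,|x|)$ has exponential type less than $\theta$. By the Paley--Wiener theorem $u_g(\theta)=0$, whereas $u_g(0,0)>0$.
\end{proof}

\section{Application to Ornstein--Uhlenbeck equation}\label{sec5}

Let $B$ be any real $N\times N$ matrix, let $b$ be measurable, and consider
\begin{equation}\label{OU}
\begin{cases}
\partial_ty=\Delta y+\big(Bx+b(t,x)\big)\cdot\nabla y, & 0<t<\theta,\quad x\in\R^N,\\
y|_{t=0}=y_0 .
\end{cases}
\end{equation}
Let $\mu$ be a probability measure on $\R^N$ with finite second moment. When the spectrum of $B$ lies in the open left half-plane, one may take the Gaussian invariant measure of the unperturbed equation, as in \cite{ACM}.

\begin{proposition}\label{app}
\textup{(a)} Assume that $|b(t,x)|\le C_b\sqrt{\log(\e+|x|)}$, or that $b$ is independent of $t$ and $|b(x)|\le C_b(1+|x|)\log(\e+|x|)$. Let $\omega$ be a nonempty bounded open set, $\alpha\in(0,1]$ and $\tau\in[0,\theta)$. There are $C,s>0$ such that every bounded solution of \eqref{OU} with $\sup|y_0|+[y_0]_\alpha\le M$ satisfies
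\[
\|y_0\|_{L^2_\mu}\le CM\big[\log(\e+M/\delta)\big]^{-s},
\]
where $\delta$ is either $\|y(\theta)\|_{L^2(\omega)}$ or $\|y\|_{L^2((\tau,\theta)\times\omega)}$.

\textup{(b)} Let $N\ge2$, $B=-I_N$ and $p>\frac12$. There are a drift $b$ with $|b(t,x)|\le\log^p(\e+|x|)$ and a nonzero $y_0\in\mathscr S(\R^N)$ for which the bounded solution of \eqref{OU} satisfies $y(\theta)=0$.
\end{proposition}

\begin{proof}
(a) The full drift belongs to $\cF_1(\beta)$ or to $\cF_2(\beta)$, with $\beta(r)=C\sqrt{\log(\e+r)}$. We apply Theorem \ref{main}(ii) and Remark \ref{maxp}, and use that $1+|x|\in L^2_\mu$. For the second choice of $\delta$, \eqref{loc} gives $\|y(\theta)\|_{L^2(\omega')}\le C\delta$ on a ball $\omega'\Subset\omega$.

(b) Put $\sigma(t)=(1-\e^{-2t})/2$. Take $u$ and $F$ from Theorem \ref{ext}, with $\beta(r)=\log^p(\e+r)$ and final time $\sigma(\theta)$. Then $y(t,x)=u(\sigma(t),\e^{-t}x)$ solves \eqref{OU} with $b(t,x)=\e^{-t}F(\sigma(t),\e^{-t}x)$.
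\end{proof}

\begin{remark}
We indicate the limits of these results.

a) Proposition \ref{app} needs only one measurement on an arbitrarily small ball, but it concerns bounded H\"older data. For $b=0$, the estimates of \cite{ACM,CM2} allow data in Gaussian Sobolev spaces, which may be unbounded. They are therefore not contained in ours.

b) In Theorem \ref{ext}, bounded solutions of the direct problem are unique. This is not the case in our time-independent counterexample to (U), where $u_g$ also vanishes for $t\le-\theta$. We do not know whether (U) can fail for a time-independent drift whose diffusion does not explode.

c) The necessity for $\cF_0(\beta)$ and $\cF_1(\beta)$ uses two space variables, and we leave the case $N=1$ open. We also do not know whether the drift in Theorem \ref{ext} can be chosen divergence-free.
\end{remark}

\section{Conclusion}

For bounded solutions of the heat equation with an unbounded drift, we have found the exact growth conditions for logarithmic convexity, for logarithmic stability and for uniqueness of the initial datum. For measurable time-dependent drifts in dimension at least two, logarithmic stability holds up to the growth $\sqrt{\log|x|}$, and any higher power of the logarithm allows extinction in finite time. For measurable time-independent drifts, the threshold for logarithmic stability is $|x|\log|x|$. The stability known for the Ornstein--Uhlenbeck equation thus has a counterpart, for bounded H\"older data, for every time-independent drift of linear growth.

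\begin{thebibliography}{99}

\bibitem{AN} S. Agmon and L. Nirenberg, Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, \emph{Comm. Pure Appl. Math.} \textbf{20} (1967), 207--229.

\bibitem{ACM} E. M. Ait Ben Hassi, S. E. Chorfi and L. Maniar, Inverse problems for general parabolic systems and application to Ornstein--Uhlenbeck equation, \emph{Discrete Contin. Dyn. Syst. Ser. S} \textbf{17} (2024), 1966--1980.

\bibitem{BP} K. Beauchard and K. Pravda-Starov, Null-controllability of hypoelliptic quadratic differential equations, \emph{J. \'Ec. Polytech. Math.} \textbf{5} (2018), 1--43.

\bibitem{Ch} S. E. Chorfi, Logarithmic convexity of evolution equations and application to inverse problems, arXiv:2506.19954.

\bibitem{CM1} S. E. Chorfi and L. Maniar, Logarithmic stability estimates for initial data in Ornstein--Uhlenbeck equation on $L^2$-spaces, arXiv:2301.12907.

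\bibitem{CM2} S. E. Chorfi and L. Maniar, Stability estimates for initial data in general Ornstein--Uhlenbeck equations, in \emph{Control Theory and Inverse Problems}, Birkh\"auser, Cham, 2024; arXiv:2306.06763.

\bibitem{DP} D. Del Santo and M. Prizzi, Backward uniqueness for parabolic operators whose coefficients are non-Lipschitz continuous in time, \emph{J. Math. Pures Appl.} \textbf{84} (2005), 471--491.

\bibitem{EF} L. Escauriaza and F. J. Fern\'andez, Unique continuation for parabolic operators, \emph{Ark. Mat.} \textbf{41} (2003), 35--60.

\bibitem{EFV} L. Escauriaza, F. J. Fern\'andez and S. Vessella, Doubling properties of caloric functions, \emph{Appl. Anal.} \textbf{85} (2006), 205--223.

\bibitem{ESS} L. Escauriaza, G. Seregin and V. \v{S}ver\'ak, Backward uniqueness for parabolic equations, \emph{Arch. Ration. Mech. Anal.} \textbf{169} (2003), 147--157.

\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, Berlin, 1983.

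\bibitem{Kl} M. V. Klibanov, Estimates of initial conditions of parabolic equations and inequalities via lateral Cauchy data, \emph{Inverse Problems} \textbf{22} (2006), 495--514.

\bibitem{KT} M. V. Klibanov and A. V. Tikhonravov, Estimates of initial conditions of parabolic equations and inequalities in infinite domains via lateral Cauchy data, \emph{J. Differential Equations} \textbf{237} (2007), 198--224.

\bibitem{KP} S. G. Krein and O. I. Prozorovskaya, Analytic semi-groups and incorrect problems for evolutionary equations, \emph{Dokl. Akad. Nauk SSSR} \textbf{133} (1960), 277--280.

\bibitem{KX} I. Kukavica and Q. Xu, Quantitative parabolic decay with bounded drift, arXiv:2610.02685.

\bibitem{Li} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.

\bibitem{LM} J.-L. Lions and B. Malgrange, Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques, \emph{Math. Scand.} \textbf{8} (1960), 277--286.

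\bibitem{Me} V. Z. Meshkov, On the possible rate of decay at infinity of solutions of second order partial differential equations, \emph{Math. USSR-Sb.} \textbf{72} (1992), 343--361.

\bibitem{Mi74} K. Miller, Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients, \emph{Arch. Ration. Mech. Anal.} \textbf{54} (1974), 105--117.

\bibitem{Mi75} K. Miller, Logarithmic convexity results for holomorphic semigroups, \emph{Pacific J. Math.} \textbf{58} (1975), 549--551.

\bibitem{Pl} A. Pli\'s, On non-uniqueness in Cauchy problem for an elliptic second order differential equation, \emph{Bull. Acad. Polon. Sci.} \textbf{11} (1963), 95--100.

\bibitem{Ro} K. Rowan, Superexponential dissipation enhancement on $\mathbb T^d$, arXiv:2509.02081.

\bibitem{Ty} A. Tychonoff, Th\'eor\`emes d'unicit\'e pour l'\'equation de la chaleur, \emph{Mat. Sb.} \textbf{42} (1935), 199--216.

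\bibitem{WZ} J. Wu and L. Zhang, Backward uniqueness for general parabolic operators in the whole space, arXiv:1711.09567.

\end{thebibliography}

\end{document}
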